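# ERASING A SELECTIVE SCAN: ASYMPTOTICALLY SHARP TRIGGER LENGTHS FROM AN OPTIMAL BOUND ON SPHERICAL CAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hidden-state poisoning trigger erases the memory of a selective state-space model by raising its step sizes. LipMamba (Anonymous, 2027) clamps the step and certifies a trigger length that stays below $n_\alpha$, the number of saturated tokens that erase one channel. We determine how far that length can be raised when all $D$ channels must be erased. The setting is one scan, clamped or not, with a common decay rate, a common gate bias $-b$, gate rows of norm $s$, and inputs ranging over a ball of radius $X$. Put $\Lambda=D(b/sX)^2$, and suppose that $b$ and $\Lambda$ grow, $b/sX\to0$, and $\Lambda$ stays small compared with the memory of the scan at rest. We prove that (i) orthogonal rows force triggers of length $(1-o(1))\,n_\alpha\Lambda$, and (ii) every choice of row directions admits a trigger of length $(1+o(1))\,n_\alpha\Lambda$.

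The converse rests on (iii) a theorem about unit vectors. Among any $M$ of them, some $k$ have a convex hull at squared distance at least $1/k-C_0/M$ from the origin, with $C_0$ absolute. For fixed $k\ge2$ and large $M$, the regular simplex is the unique extremal configuration. This closes the gap between the rates $M^{-1}$ and $M^{-2k/(k^2-k+2)}$ left by Alon, Bukh and Polyanskiy for zero-rate list-decodable spherical codes. The constant $C_0$ is very large, and the triggers are points of the input ball, not vocabulary items.

## 1 INTRODUCTION

Mamba (Gu & Dao, 2024) lets each token choose how much each channel forgets. Le Mercier et al. (2026) showed that a few inserted tokens can use this freedom to wipe out the preceding context. LipMamba (Anonymous, 2027) responds by clamping the step and bounding the spectral norms of the projections. Its Theorem 4 certifies one token at 50% retention for the reported constants. Extending retention past a few tokens, and from norm to content, is listed there as open.

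That certificate allows every token to saturate every channel. A token of bounded norm generally cannot do so, because it must divide its norm among the channels it attacks. This suggests a certificate that grows with the width. It also raises a design question. The defender chooses the directions to which the channels respond, and could make them conflict, so that a token opening some channels closes others. We show that this gains nothing, to leading order, over orthogonal directions.

**What is proved here, and under which restrictions.**

- **A certificate that counts channels** (Theorem 2). For a sufficiently negative bias, and up to an explicit length set by the resting decay, a spectral bound limits the number of erased channels independently of $D$. The clamp is optional. This part is elementary.
- **An optimal cap theorem** (Theorem 3). Some $k$ of any $M$ unit vectors lie in a cap of squared height $1/k-C_0/M$, whenever this is positive. The order of the error is optimal for every $k\ge2$. For $M\ge M_0(k)$ we find the exact optimum. This is the main technical result.
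- **A trigger against every gate matrix** (Theorem 5). It requires only that each channel can be opened with at most $1/\sqrt2$ of the input radius. It is an existence statement about continuous inputs.
- **The optimal trigger length** (Corollary 6). For homogeneous channels, in the limit described in the abstract, the two bounds agree in their leading constant.

## 2 RELATED WORK

**Hidden-state poisoning.** Le Mercier et al. (2026) introduced the attack, and Bonetto (2026) detects it by monitoring the spectral radius of the transition. Humphries & Midgley (2026) bound the effect of timescale perturbations on a single cell. The closest work is LipMamba, whose gate and input domain we adopt. Its retention bound uses the clamp and does not use the spectral bound on the step projection.

**Multiple packing on the sphere.** The case $k=2$ of Theorem 3 is the simplex bound of Rankin (1955). For fixed $k$, the limit $1/k$ as $M\to\infty$ goes back to Blachman & Few (1963). Alon et al. (2019) proved that the rate of convergence is $\Omega(M^{-1})$ and $O(M^{-2k/(k^2-k+2)})$. These are the best earlier bounds we know of. Their statement concerns the circumradius, whose square is one minus our quantity. Theorem 3 shows that the first rate is correct, uniformly in $k$. Our proof of its part (b) shares their strategy of making correlations small and comparing the radius with an averaged radius.

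**Planks and sampling.** The complex plank theorem of Ball (2001) gives our trigger bound up to a constant factor, as Section C shows. For the sharp constant we use random hyperplanes (Goemans & Williamson, 1995) in the manner of dependent random choice (Fox & Sudakov, 2011), followed by volume sampling (Deshpande et al., 2006). The link between determinantal sampling and ridge regression behind Lemma 8 is known; see Dereziński & Mahoney (2021).

## 3 PRELIMINARIES AND THREAT MODEL

A scan has inputs $\mathbf x_j\in\mathbb R^D$ and a state $\mathbf h_j\in\mathbb R^{D\times N}$. With decay rate $\lambda>0$, the row of channel $d$ evolves as

$$\mathbf h_j^{(d)}=e^{-\lambda\Delta_j^{(d)}}\mathbf h_{j-1}^{(d)}+\Delta_j^{(d)}x_j^{(d)}\mathbf W_B\mathbf x_j,\qquad \Delta_j^{(d)}=g\big(\langle\mathbf w_d,\mathbf x_j\rangle-b\big).\tag{1}$$

Here $\mathbf w_d$ is row $d$ of the gate matrix $\mathbf W_\Delta$. The function $g$ is either Mamba's softplus, for which we set $\Delta_{\min}=0$, or the LipMamba clamp

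$$g(z)=\Delta_{\min}+(\Delta_{\max}-\Delta_{\min})\tanh\frac{\operatorname{softplus}(z)}{\Delta_{\max}-\Delta_{\min}}.$$

Both are increasing and satisfy $g(z)\le\Delta_{\min}+e^z$. States carry the Frobenius norm.

**Definition 1 (Erasure).** Fix $\alpha\in(0,1)$ and put $\tau=\lambda^{-1}\log(1/\alpha)$. A trigger $\mathbf x_1,\dots,\mathbf x_\ell$ *erases* channel $d$ if $\sum_j\Delta_j^{(d)}\ge\tau$.

The definition concerns content. If the same trigger follows two contexts with states $\mathbf h_0$ and $\mathbf h_0'$, the injected terms cancel, and

$$\mathbf h_\ell^{(d)}-\mathbf h_\ell'^{(d)}=\exp\Big(-\lambda\sum_j\Delta_j^{(d)}\Big)\big(\mathbf h_0^{(d)}-\mathbf h_0'^{(d)}\big).\tag{2}$$

An erased channel therefore keeps at most a fraction $\alpha$ of what distinguished the contexts.

**Threat model.** The attacker knows the weights and may choose any scan inputs with $\|\mathbf x_j\|\le X$. We call these inputs tokens. LipMamba proves its retention bound on the same domain.

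**Problem.** Let $\ell(\mathbf W_\Delta)$ be the length of the shortest trigger that erases all channels. Find

$$\ell^{\rm opt}=\max\{\ell(\mathbf W_\Delta):\ \|\mathbf w_d\|=s\text{ for all }d\}.$$

The row norm is fixed because it measures how selective a channel is. Setting it to zero would remove both the attack and the input dependence of the step.

## 4 THE GEOMETRY OF ERASURE

**Caps.** Let $\mathbf u_1,\dots,\mathbf u_M$ be unit vectors, repetitions allowed, with Gram matrix $G$. For a nonempty index set $S$ define

$$q(S)=\operatorname{dist}\big(0,\operatorname{conv}\{\mathbf u_i:i\in S\}\big)^2=\min_{p\ge0,\ \sum p_i=1}p^\top G_S\,p .$$

For $t>0$,

$$q(S)\ge t^2\iff\text{some }\mathbf x\text{ with }\|\mathbf x\|\le1\text{ has }\langle\mathbf u_i,\mathbf x\rangle\ge t\text{ for all }i\in S.\tag{3}$$

Indeed, the point $\mathbf z$ of the hull nearest the origin satisfies $\langle\mathbf u_i,\mathbf z\rangle\ge\|\mathbf z\|^2$. Conversely, any $\mathbf x$ as in (3) gives $\|\mathbf z\|\ge\langle\mathbf z,\mathbf x\rangle\ge t$. When the $\mathbf u_i$ are normalised gate rows, $q(S)$ measures how far one token can open all the channels in $S$.

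**Two reference designs.** For orthonormal vectors, every $k$-set has $q=1/k$. For the regular simplex, whose inner products are $-1/(M-1)$, every $k$-set has

$$q=\frac{M-k}{k(M-1)}=\frac1k-\frac{k-1}{k(M-1)}.\tag{4}$$

**Why averaging is not enough.** In any configuration, the centroid of a random $k$-set has expected squared norm at least (4). However, $q$ is a minimum over the whole hull. It can vanish while the centroid is far from the origin. Theorem 3 shows that a suitable set avoids this loss.

## 5 THEORETICAL PROPERTIES

**Assumption 1 (Homogeneous scan).** *The scan is (1), with $b>0$ and $\|\mathbf x_j\|\le X$. For softplus, set $n_\alpha=1$ and $\gamma=\tau$. For the clamp, assume that $\tau/\Delta_{\max}$ is not an integer, and set $n_\alpha=\lceil\tau/\Delta_{\max}\rceil$ and $\gamma=\tau-(n_\alpha-1)\Delta_{\max}$. Write*

$$z_-=\log\frac{2n_\alpha}{\gamma},\qquad z_+=\min\{z\ge0:g(z)\ge\tau/n_\alpha\},\qquad \ell_0=\frac{\gamma}{2(\Delta_{\min}+e^{2-b})}.$$

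The length certified by LipMamba is at most $\tau/\Delta_{\max}<n_\alpha$, whatever the width and the state.

**Theorem 2 (Channel retention).** *Under Assumption 1, let $\|\mathbf W_\Delta\|_2\le s$ and $b-z_-\ge2$. A trigger of length $\ell\le\ell_0$ erases at most*

$$m_\ell=\left\lfloor\frac{\ell\,(sX)^2}{n_\alpha(b-z_-)^2}\right\rfloor$$

*channels. Hence $\|\mathbf h_\ell-\mathbf h_\ell'\|$ is at least $\alpha$ times the norm of $\mathbf h_0-\mathbf h_0'$ with its $m_\ell$ largest rows deleted.*

The proof (Section A) charges each erased channel a fixed amount of squared pre-activation. Some restriction like $\ell\le\ell_0$ is necessary, since $\lceil\tau/g(-b)\rceil$ zero tokens erase everything.

**Theorem 3 (Cap theorem).** *Let $\mathbf u_1,\dots,\mathbf u_M$ be unit vectors in a Euclidean space of any dimension.*

*(a) There is an absolute constant $C_0$ such that, for every $1\le k\le M$,*

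$$\max_{|S|=k}q(S)\ge\frac1k-\frac{C_0}M .$$

*(b) For every $k\ge2$ there is $M_0(k)$ such that, if $M\ge M_0(k)$,*

$$\max_{|S|=k}q(S)\ge\frac{M-k}{k(M-1)},$$

*with equality only for the regular simplex.*

The proof of (a) (Section B) first shows that volume sampling loses an amount governed by the mean squared correlation and gains an amount governed by the squared centroid. It then finds a cell of a random hyperplane arrangement in which the gain covers the loss, up to $O(1/M)$. By (4), that order cannot be improved. Part (b) needs a lower bound on $M$: every three of the four vectors $(\pm1,0),(0,\pm1)$ have $q=0$.

**Corollary 4 (Covering by caps).** *Let $0<t\le1/\sqrt2$ and $V=Mt^2$. For any $M$ unit vectors there are at most*

$$F(V,t)=\min\Big\{16V+4,\ \ \frac V{1-t^2}+C_1\log(2+V)\Big\}$$

*points of the unit ball such that each vector has inner product at least $t$ with one of them. The constant $C_1$ is absolute.*

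Orthonormal vectors need at least $V$ points. If $1/t^2$ is an integer, then by (4) one point serves at most $1/t^2-1$ vertices of the simplex. The simplex then needs at least $V/(1-t^2)$ points, so the corollary is tight up to its logarithmic term.

**Theorem 5 (A trigger for every gate).** *Under Assumption 1, suppose $t=(b+z_+)/(sX)\le1/\sqrt2$. For every $\mathbf W_\Delta$ and every set of $m$ channels whose rows have norm at least $s$, some trigger of length at most $n_\alpha F(mt^2,t)$ erases all of them.*

**Corollary 6 (Optimal trigger length).** *Under Assumption 1, fix $\alpha$, $\lambda$ and, for the clamp, $\Delta_{\max}$. Put $\Lambda=D(b/sX)^2$, and let the other parameters vary so that*

$$b\to\infty,\qquad\Lambda\to\infty,\qquad\Lambda\,(\Delta_{\min}+e^{-b})\to0,\qquad\frac b{sX}\to t_0\in[0,1/\sqrt2).$$

*Then*

$$(1-o(1))\,n_\alpha\Lambda\ \le\ \ell^{\rm opt}\ \le\ (1+o(1))\,\frac{n_\alpha\Lambda}{1-t_0^2}.$$

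*The lower bound holds for every gate with orthogonal rows of norm $s$. In particular, if $t_0=0$, then $\ell^{\rm opt}=(1+o(1))\,n_\alpha\Lambda$.*

These three statements are proved in Section C. The conditions with $t_0=0$ hold, for example, when $b=\log D$, $sX=D^{1/4}\log D$ and $\Delta_{\min}\le1/D$.

**Remark 1 (What the clamp contributes).** The optimum is a product. The clamp supplies the factor $n_\alpha$, which is all that the LipMamba certificate can detect. Width and bias supply the factor $\Lambda$, which is present without a clamp. To leading order, dropping the spectral constraint and optimising the row directions supplies nothing further.

**Remark 2 (Spread-out states are necessary).** Under the hypotheses of Theorem 5, a context stored in a single channel is erased by $n_\alpha$ aligned tokens. The factor $\Lambda$ is therefore unavailable to a content certificate that reads only the norm of $\mathbf h_0-\mathbf h_0'$. This is why Theorem 2 deletes the largest rows.

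## 6 A WORKED EXAMPLE

Take the LipMamba clamp $\Delta_{\min}=10^{-3}$, $\Delta_{\max}=0.5$, with $\lambda=1$ and $\alpha=1/2$. Then $n_\alpha=2$, $\gamma\approx0.193$ and $z_-\approx3.03$. Choose $D=1536$, $b=10$, and orthogonal rows with $sX=12$.

The gate is fully selective: an aligned token raises any chosen channel's step from about $0.001$ to above $0.499$. The LipMamba bound certifies at most one token. Here $\ell_0>72$ and $m_{24}=35$. After any trigger of 24 tokens, at least 1501 channels therefore retain more than half of the difference between any two contexts.

These are evaluations of the formulas for a chosen gate. The trained LipMamba models use the much smaller budget $sX=0.5$, which is outside the regime of Corollary 6.

## 7 DISCUSSION AND LIMITATIONS

**Scope.** The results concern one scan with given inputs. They do not control the readout or injected content. Theorem 2 covers any vocabulary embedded in the ball, while the triggers of Theorem 5 need not belong to a vocabulary. By monotonicity, Theorem 2 extends to unequal channels using the largest decay rate and bias, and Theorem 5 using the smallest. The two bounds need not then match.

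**Constants.** The constants $C_0$, $C_1$ and $M_0(k)$ involve Ramsey numbers. At present model sizes only the first term of $F$ is numerically useful. We give no efficient algorithm attaining the second. We do not know whether the simplex is optimal as soon as $M/k$ exceeds a constant, or whether the logarithm in Corollary 4 is needed.

## 8 CONCLUSION

In the regime of Corollary 6 with $t_0=0$, the best homogeneous scan withstands complete erasure for $(1+o(1))\,n_\alpha D(b/sX)^2$ tokens. A spectral bound certifies this length for orthogonal gates, and the cap theorem shows that no arrangement of the rows exceeds it.

## AI USE STATEMENT

This paper was written by an AI system. No experiments were run and the proofs were not machine-checked. The mathematical references are cited from memory.

## REFERENCES

Noga Alon, Boris Bukh, and Yury Polyanskiy. List-decodable zero-rate codes. *IEEE Transactions on Information Theory*, 65(3), 2019.

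Anonymous. LipMamba: Lipschitz-constrained selective state-space models with state-retention and PAC-Bayesian bounds against hidden-state poisoning. Under review at ICLR, 2027.

Keith Ball. The complex plank problem. *Bulletin of the London Mathematical Society*, 33(4), 2001.

N. M. Blachman and L. Few. Multiple packing of spherical caps. *Mathematika*, 10, 1963.

Davi Bonetto. SpectralGuard: Detecting memory collapse attacks in state space models. *arXiv:2603.12414*, 2026.

Michał Dereziński and Michael W. Mahoney. Determinantal point processes in randomized numerical linear algebra. *Notices of the AMS*, 68(1), 2021.

Amit Deshpande, Luis Rademacher, Santosh Vempala, and Grant Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2, 2006.

Jacob Fox and Benny Sudakov. Dependent random choice. *Random Structures & Algorithms*, 38, 2011.

Michel X. Goemans and David P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42(6), 1995.

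D. H. Gottlieb. A certain class of incidence matrices. *Proceedings of the AMS*, 17, 1966.

Albert Gu and Tri Dao. Mamba: Linear-time sequence modeling with selective state spaces. In *Proc. COLM*, 2024.

Jack Humphries and Daniel Midgley. A log-timescale perturbation bound for selective state space models at every sequence length. *arXiv:2611.21952*, 2026.

Alexandre Le Mercier, Chris Develder, and Thomas Demeester. Hidden state poisoning attacks against Mamba-based language models. *arXiv:2601.01972*, 2026.

R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proceedings of the Glasgow Mathematical Association*, 2, 1955.

## A PROOF OF THEOREM 2

Put $Y=b-z_-\ge2$, so that $n_\alpha e^{Y-b}=\gamma/2$. Fix a channel and write $y_j=\langle\mathbf w_d,\mathbf x_j\rangle$. We show that it is not erased if $\sum_jy_j^2<n_\alpha Y^2$.

In that case at most $n_\alpha-1$ tokens have $y_j\ge Y$. Their steps total at most $\tau-\gamma$; for softplus there are no such tokens. Since $e^y/y^2$ increases on $[2,\infty)$, every $y<Y$ satisfies $e^y\le e^2+e^Yy^2/Y^2$. The remaining steps therefore total at most

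$$\ell(\Delta_{\min}+e^{2-b})+e^{Y-b}\,Y^{-2}\sum_jy_j^2<\frac\gamma2+\frac\gamma2 .$$

So the sum of all steps is less than $\tau$.

Each erased channel thus contributes at least $n_\alpha Y^2$ to $\sum_j\|\mathbf W_\Delta\mathbf x_j\|^2\le\ell(sX)^2$. This bounds their number by $m_\ell$. Applying (2) to the other channels gives the last claim. □

## B PROOF OF THEOREM 3

**Lemma 7.** *For $k\ge2$ and $0<\delta<1$ there is an integer $R=R(k,\delta)$ with the following properties.*

1. *Among any $R$ vectors of norm at most one, some $k$ have all pairwise inner products greater than $-\delta^2$.*
2. *If $R$ unit vectors have inner product at least $\delta$ with a common unit vector $\mathbf v$, then some $k$ of them have $q>1/k$.*

*Proof.* Suppose $n$ vectors of norm at most one have pairwise inner products at most $-\delta^2$. Expanding the squared norm of their sum gives $n\le1+\delta^{-2}$. Ramsey's theorem now gives the first claim.

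For the second, apply the first to the components orthogonal to $\mathbf v$. The resulting $k$ original vectors have positive pairwise inner products. Thus $p^\top G_Sp\ge\|p\|^2\ge1/k$ for each probability vector $p$. The first inequality is strict for uniform $p$, and the second is strict otherwise. The minimum over $p$ is attained, so $q(S)>1/k$. □

**Lemma 8 (Volume sampling).** *Let $\mathbf u_1,\dots,\mathbf u_n$ be unit vectors and put $\sigma^2=n^{-2}\sum_{i,j}G_{ij}^2$. Suppose $k\ge2$ and $(k-1)\sigma^2<1$. Then some $k$-set $S$ satisfies, for every vector $\mathbf x$,*

$$\frac1{q(S)}\le\frac k{1-(k-1)\sigma^2}\left[\frac1n\sum_i\big(1-\langle\mathbf u_i,\mathbf x\rangle\big)^2+\frac{\|\mathbf x\|^2}{k-1}\right].\tag{5}$$

*Proof.* Let $H=G/n$ have eigenvalues $\mu_i\ge0$ and orthonormal eigenvectors $\phi_i$. Then $\sum\mu_i=1$ and $\sum\mu_i^2=\sigma^2$, so $\operatorname{rank}H\ge\sigma^{-2}>k-1$. Let $e_j$ be the $j$-th elementary symmetric polynomial in the eigenvalues, and let $e_j^{(i)}$ omit $\mu_i$. We have $e_k>0$ and

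$$e_{k-1}=e_{k-1}^{(i)}+\mu_ie_{k-2}^{(i)},\qquad\sum_i\mu_ie_{j-1}^{(i)}=je_j .$$

The sequences $\mu_i$ and $e_{k-2}^{(i)}$ are oppositely ordered. Chebyshev's sum inequality with weights $\mu_i$ gives $\sum_i\mu_i^2e_{k-2}^{(i)}\le\sigma^2(k-1)e_{k-1}$. Hence

$$ke_k=e_{k-1}-\sum_i\mu_i^2e_{k-2}^{(i)}\ge\big(1-(k-1)\sigma^2\big)e_{k-1}.\tag{6}$$

Also $(k-1)e_{k-1}^{(i)}\le e_1^{(i)}e_{k-2}^{(i)}\le e_{k-2}^{(i)}$, and so

$$e_{k-1}^{(i)}\le\frac{e_{k-1}}{1+(k-1)\mu_i}.\tag{7}$$

The sum of the principal $k$-minors of a matrix is invariant under orthogonal conjugation. Differentiate this sum for $H+y\mathbf 1\mathbf 1^\top$ at $y=0$, once in the standard basis and once in the eigenbasis. With (7),

$$\sum_{|S|=k}\mathbf 1^\top\operatorname{adj}(H_S)\mathbf 1=\sum_i\langle\phi_i,\mathbf 1\rangle^2e_{k-1}^{(i)}\le e_{k-1}\,\mathbf 1^\top\big(I+(k-1)H\big)^{-1}\mathbf 1 .$$

The adjugates are positive semidefinite, and $\sum_S\det H_S=e_k$. Average over the nonsingular $H_S$ with weights $\det H_S/e_k$ and use (6). Since $H_S^{-1}=nG_S^{-1}$, some $S$ satisfies

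$$\mathbf 1^\top G_S^{-1}\mathbf 1\le\frac k{1-(k-1)\sigma^2}\cdot\frac1n\mathbf 1^\top\big(I+(k-1)H\big)^{-1}\mathbf 1 .$$

Let $U$ have rows $\mathbf u_i$. The ridge identity

$$\min_{\mathbf x}\big(\|\mathbf 1-U\mathbf x\|^2+\kappa\|\mathbf x\|^2\big)=\mathbf 1^\top(I+UU^\top/\kappa)^{-1}\mathbf 1,$$

with $\kappa=n/(k-1)$, shows that the last factor is the minimum of the bracket in (5). Finally, Cauchy–Schwarz gives $1\le(p^\top G_Sp)(\mathbf 1^\top G_S^{-1}\mathbf 1)$ for every probability vector $p$. Thus $1/q(S)\le\mathbf 1^\top G_S^{-1}\mathbf 1$. □

**Proof of part (a).** The constant $C_0\ge16$ is fixed in Step 2. The claim is trivial if $k=1$, if $M\le C_0k$, or if some $k$-set has $q\ge1/k$. Exclude these cases. By (3),

$$\text{for every unit }\mathbf v,\text{ fewer than }k\text{ indices satisfy }\langle\mathbf u_i,\mathbf v\rangle\ge k^{-1/2}.\tag{8}$$

*Step 1: remove clusters.* Call a nonempty set $Q$ a cluster if $|Q|\le k$ and $q(Q)\ge72/|Q|$. For each cluster choose a unit vector $\mathbf v_Q$ with $\langle\mathbf u_i,\mathbf v_Q\rangle\ge\sqrt{72/|Q|}$ on $Q$.

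Disjoint clusters have total size less than $8k$. Otherwise choose disjoint clusters of total size $n\in[8k,9k)$, and put

$$\mathbf x=\sum_Q\zeta_Q\sqrt{|Q|}\,\mathbf v_Q$$

with independent uniform signs $\zeta_Q$. Then $\mathbb E\|\mathbf x\|^2=n$, so $\Pr(\|\mathbf x\|^2>8n)\le1/8$. For $i\in Q$, the other clusters make a symmetric contribution to $\langle\mathbf u_i,\mathbf x\rangle$ that is independent of $\zeta_Q$. Hence $\Pr(\langle\mathbf u_i,\mathbf x\rangle\ge\sqrt{72})\ge1/4$. By averaging, some choice of signs has $\|\mathbf x\|^2\le8n<72k$ and at least $n/8\ge k$ indices with $\langle\mathbf u_i,\mathbf x\rangle\ge\sqrt{72}$. This contradicts (8).

Delete a maximal family of disjoint clusters. The remaining index set $\mathcal I$ has size at least $M/2$ and contains no cluster. For a unit vector $\mathbf v$ and $j\le k$, the $j$-th largest value of $\langle\mathbf u_i,\mathbf v\rangle$ on $\mathcal I$ is therefore below $\sqrt{72/j}$. Summing over $j$ gives

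$$\sum_{i\in Q}\langle\mathbf u_i,\mathbf v\rangle\le17\sqrt{|Q|}\qquad(Q\subseteq\mathcal I,\ |Q|\le k).\tag{9}$$

Set $K=1200$ and $k_0=72(2K)^2$. For $i\in\mathcal I$, count the indices $j\in\mathcal I$, including $i$, with $G_{ij}>1/(2K)$. If $k\ge k_0$, the bound on the $k_0$-th largest value shows that there are fewer than $k_0$. If $k<k_0$, Lemma 7(2) shows that there are fewer than $R(k,1/(2K))$. In either case the count is at most an absolute constant $R_0$.

*Step 2: choose a cell.* Let $r=4K$, and let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_r$ be independent standard Gaussian vectors. Put

$$J=\{i\in\mathcal I:\langle\mathbf u_i,\boldsymbol\xi_l\rangle>0\text{ for all }l\}.$$

Two unit vectors at angle $\vartheta$ both lie on the positive side of a random hyperplane with probability $(\pi-\vartheta)/(2\pi)$. Thus

$$\Pr(i,j\in J)=4^{-r}\psi(G_{ij}),\qquad\psi(\rho)=\Big(1+\frac2\pi\arcsin\rho\Big)^r .$$

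We claim that

$$(\rho-K\rho^2)\psi(\rho)\ge\begin{cases}\rho,&-1\le\rho\le1/(2K),\\ \rho-K2^r,&1/(2K)<\rho\le1.\end{cases}\tag{10}$$

For $\rho\le0$, use $\psi(\rho)\le e^{-2K|\rho|}\le1/(1+K|\rho|)$. For $0\le\rho\le1/(2K)$, use $\psi(\rho)\ge1+2K\rho$ and $(1-K\rho)(1+2K\rho)\ge1$. In the last range, use $1\le\psi(\rho)\le2^r$.

Sum (10) over ordered pairs in $\mathcal I$. Since $\sum_{i,j\in\mathcal I}G_{ij}\ge0$,

$$4^r\,\mathbb E\sum_{i,j\in J}(G_{ij}-KG_{ij}^2)\ge-K2^rR_0|\mathcal I| .$$

Also $4^r\,\mathbb E|J|^2\ge4^r(\mathbb E|J|)^2=|\mathcal I|^2$. Set $C_0=4K2^rR_0$ and $\varepsilon=C_0/M<1/k$. Because $|\mathcal I|\ge M/2$, the sum $\sum_{i,j\in J}(G_{ij}-KG_{ij}^2+\varepsilon)$ has positive expectation. Fix an outcome where it is positive. Write $n=|J|\ge1$, let $\bar{\mathbf u}$ be the centroid of $J$, and put $\sigma^2=n^{-2}\sum_{i,j\in J}G_{ij}^2$. Then

$$\|\bar{\mathbf u}\|^2\ge K\sigma^2-\varepsilon,\qquad\sigma^2\ge1/n.\tag{11}$$

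*Step 3: trim the cell.* Choose a unit vector $\mathbf v$ with $\langle\bar{\mathbf u},\mathbf v\rangle=\|\bar{\mathbf u}\|$, and put $a_i=\langle\mathbf u_i,\mathbf v\rangle$. The mean of the $a_i$ on $J$ is at most the mean of the largest $\min(n,k)$ of them. So (9) gives $\|\bar{\mathbf u}\|^2\le289/\min(n,k)$. With (11) this yields $K/n\le290/\min(n,k)$, and hence $n>4k$.

Let $J'=\{i\in J:|a_i|<k^{-1/2}\}$. Applying (8) to $\pm\mathbf v$ gives $|J'|\ge n-2k\ge n/2$. The mean squared correlation $\sigma'^2$ of $J'$ is therefore at most $4\sigma^2$.

Let $a$ be the positive part of the mean of the $a_i$ on $J'$. By (8) and (9), the discarded positive values total at most $17\sqrt k$. Consequently $\|\bar{\mathbf u}\|\le a+17\sqrt k/n$, and

$$\|\bar{\mathbf u}\|^2\le2a^2+578k/n^2\le2a^2+145\sigma^2 .$$

Together with (11), this gives $2a^2\ge(K-145)\sigma^2-\varepsilon\ge4\sigma'^2-\varepsilon$. That is,

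$$\sigma'^2\le a^2/2+\varepsilon/4.\tag{12}$$

*Step 4: sample.* Put $\theta=1-(k-1)a^2/2$. Since $a^2\le1/k$, we have $\theta\ge1/2$. By (12),

$$1-(k-1)\sigma'^2\ge\theta-k\varepsilon/4>0 .$$

So Lemma 8 applies to $J'$. Take $\mathbf x=c\mathbf v$ with $c=(k-1)a/2$. As $a_i^2\le1/k$ on $J'$, the bracket in (5) is at most $1-2ca+2c^2/(k-1)=\theta$. Some $k$-set therefore has

$$q(S)\ge\frac{\theta-k\varepsilon/4}{k\theta}\ge\frac1k-\frac\varepsilon2\ge\frac1k-\frac{C_0}M.\qquad\square$$

**Proof of part (b).** Replace $\mathbf u_i$ by the unit vector $\tilde{\mathbf u}_i=(\sqrt{1-1/M}\,\mathbf u_i,\ M^{-1/2})$. This changes $q$ to $\tilde q=(1-1/M)q+1/M$, and takes the value (4) to $1/k$. Write the new Gram matrix as $I+E$. Then $E$ has zero diagonal, and the last coordinate shows that $\sum_{i,j}E_{ij}\ge0$. The original vectors form a regular simplex exactly when $E=0$.

It suffices to assume $\tilde q(S)\le1/k$ for all $k$-sets and deduce $E=0$ for large $M$. Write

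$$\Sigma_S=\sum_{i,j\in S}E_{ij},\qquad\nu_S=\sum_{i,j\in S}|E_{ij}|,$$

and let $\mathbb E$ denote the average over $k$-sets.

*Step 1: the sums $\Sigma_S$ control $E$.* On a set $T$ of $k+2$ indices, the linear map from zero-diagonal symmetric matrices to $(\Sigma_S)_{S\subset T,\,|S|=k}$ is injective. This is a case of Gottlieb (1966), and can be seen directly. If $\rho_i$ are the row sums on $T$, then

$$\Sigma_{T\setminus\{i,j\}}=\Sigma_T-2\rho_i-2\rho_j+2E_{ij}.$$

Suppose all these sums vanish. Their total is a positive multiple of $\Sigma_T$, so $\Sigma_T=0$ and $E_{ij}=\rho_i+\rho_j$ for $i\ne j$. Summing over $j\ne i$ gives $\rho_i=k\rho_i$, so the matrix is zero.

By equivalence of norms, $\nu_T$ is at most a constant $c_k\ge1$ times the average of $|\Sigma_S|$ over $S\subset T$. Using $\nu_S\le\nu_T$ and averaging over $T$ gives

$$\mathbb E\,\nu_S\le c_k\,\mathbb E|\Sigma_S|.\tag{13}$$

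Fix $\eta=1/(16k^2c_k)$.

*Step 2: no entry exceeds $\eta$.* The minimum of $\|p\|^2+2\eta p_1p_2$ over probability vectors in $\mathbb R^k$ is greater than $1/k$. Write it as $1/k+2\delta$, and take $M\ge3R(k,\delta)+k+2$.

Suppose $E_{12}>\eta$. By Lemma 7(2), applied to $-\tilde{\mathbf u}_1$ and $-\tilde{\mathbf u}_2$, fewer than $2R(k,\delta)$ vectors have inner product at most $-\delta$ with $\tilde{\mathbf u}_1$ or $\tilde{\mathbf u}_2$. Among the other vectors with index above 2, Lemma 7(1) finds $k-2$ whose pairwise inner products exceed $-\delta$. Together with indices 1 and 2, they form a set on which

$$p^\top(I+E_S)p\ge\|p\|^2+2\eta p_1p_2-\delta\ge\frac1k+\delta$$

for every probability vector $p$. This contradicts the assumption.

*Step 3: positive sums are of second order.* Suppose $\Sigma_S>0$. Then $\nu_S$ is at most twice the sum of the positive entries, so $\nu_S\le2k^2\eta\le1/2$. Both $\|E_S\|_2$ and $\|E_S\mathbf 1\|$ are at most $\nu_S$. Writing $p=\mathbf 1/k+y$ with $y\perp\mathbf 1$, we obtain

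$$p^\top(I+E_S)p\ge\frac1k+\frac{\Sigma_S}{k^2}+\frac{\|y\|^2}2-\frac{2\nu_S\|y\|}k\ge\frac1k+\frac{\Sigma_S-2\nu_S^2}{k^2}.$$

Since $\tilde q(S)\le1/k$, it follows that $\Sigma_S\le2\nu_S^2\le4k^2\eta\,\nu_S$. Thus every $k$-set satisfies $\max(\Sigma_S,0)\le4k^2\eta\,\nu_S$.

Finally, $\mathbb E\,\Sigma_S\ge0$ because $\sum_{i,j}E_{ij}\ge0$. Hence $\mathbb E|\Sigma_S|\le2\,\mathbb E\max(\Sigma_S,0)$. By (13),

$$\mathbb E\,\nu_S\le8k^2\eta c_k\,\mathbb E\,\nu_S=\tfrac12\,\mathbb E\,\nu_S .$$

Therefore $E=0$. □

## C PROOFS OF COROLLARY 4, THEOREM 5 AND COROLLARY 6

We use the following theorem of Ball (2001). If $\mathbf v_1,\dots,\mathbf v_n$ are unit vectors in a complex Hilbert space and $t_i\ge0$ satisfy $\sum t_i^2=1$, then some unit vector $\mathbf z$ has $|\langle\mathbf v_i,\mathbf z\rangle|\ge t_i$ for every $i$.

**Proof of Corollary 4.** For the first bound, split the vectors into at most $\lceil4V\rceil$ groups of size at most $\lfloor1/(2t^2)\rfloor$. This is possible because $\lfloor1/(2t^2)\rfloor\ge1/(4t^2)$. Apply Ball's theorem with equal weights to a group, in the complexification of the space. It gives real vectors $\mathbf x,\mathbf y$ with $\|\mathbf x\|^2+\|\mathbf y\|^2=1$ and $\langle\mathbf u_i,\mathbf x\rangle^2+\langle\mathbf u_i,\mathbf y\rangle^2\ge2t^2$ throughout the group. The four points $\pm\mathbf x,\pm\mathbf y$ cover the group. The total is at most $16V+4$.

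For the second bound, proceed greedily while the number $m$ of remaining vectors exceeds $2C_0/t^2$. Put

$$y=t^2+C_0/m\le3/4,\qquad k=\lfloor1/y\rfloor .$$

Then $1\le k\le1/t^2\le m$ and $1/k-C_0/m\ge t^2$. By Theorem 3(a) and (3), one point covers $k$ of the remaining vectors. Remove exactly those $k$. Since $k\ge(1-y)/y$,

$$1\le\frac{ky}{1-y}\le\frac{kt^2}{1-t^2}+8C_0\frac km\le\frac{kt^2}{1-t^2}+8C_0\log\frac m{m-k}.$$

Sum this over the rounds. At least $1/t^2$ vectors remain after each round, so the logarithms telescope to at most $\log(2+V)$. The number of rounds is thus at most $V/(1-t^2)+8C_0\log(2+V)$. At most $2C_0/t^2$ vectors are left at the end, and the first bound covers them with $32C_0+4$ points. □

**Proof of Theorem 5.** Apply Corollary 4 to the vectors $\mathbf w_d/\|\mathbf w_d\|$ of the chosen channels. Multiply the resulting points by $X$ and repeat each one $n_\alpha$ times. Every chosen channel then receives at least $n_\alpha$ tokens with pre-activation at least $sXt-b=z_+$. Each contributes a step of at least $\tau/n_\alpha$. All other steps are positive, so the channel is erased. □

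**Proof of Corollary 6.** The numbers $n_\alpha$, $\gamma$ and $z_-$ are fixed. For softplus, $z_+\le\tau$. For the clamp, the hypotheses force $\Delta_{\min}\to0$, so $g$ converges pointwise to an increasing function with supremum $\Delta_{\max}>\tau/n_\alpha$. Thus $z_+$ is eventually bounded in both cases.

A gate with orthogonal rows of norm $s$ has spectral norm $s$. By Theorem 2, a trigger erasing all its channels satisfies

$$\ell>\ell_0\qquad\text{or}\qquad\ell\ge\frac{n_\alpha D(b-z_-)^2}{(sX)^2}=(1-o(1))\,n_\alpha\Lambda .$$

Since $\ell_0/\Lambda\to\infty$, the lower bound follows.

For the upper bound, $t=(b+z_+)/(sX)$ tends to $t_0$, so Theorem 5 eventually applies with $m=D$. Here $V=Dt^2=(1+o(1))\Lambda\to\infty$, and therefore $\log(2+V)=o(V)$. The second term of $F$ gives the claim for every gate whose rows have norm $s$. □
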